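# Rate-Distortion Secrecy with Causal Disclosure to the Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the secrecy system of Schieler and Cuff, an adversary intercepts a public message and causally observes noisy versions of the source and of the receiver's actions. We let the legitimate receiver also observe the past of the source, through a channel of his own. Alphabets are finite, the source and channels are memoryless, and performance is expected payoff. Contrary to a remark in their paper, this access can enlarge the achievable region. We prove that it is useless for every payoff function and every disclosure of the receiver's actions if and only if the receiver's signal is conditionally independent of the source symbol given the adversary's posterior on that symbol. In particular, a signal that is independent of the source can help. We also give single-letter characterizations of the tradeoff among communication rate, key rate, and payoff in two settings. In the first, the receiver's signal is a function of the source symbol. In the second, the receiver's actions are not disclosed and the adversary's signal is a physically degraded version of the receiver's.

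## I. Introduction

In "Rate-Distortion Theory for Secrecy Systems" [1], Schieler and Cuff measured the secrecy of Shannon's cipher system [2] by the payoff that a transmitter and a receiver can guarantee against an adversary. Yamamoto [3] had already used distortion in this way. The new element in [1] is *causal disclosure*: before each action, the adversary sees a noisy record of the past. The main theorem of [1] gives the optimal tradeoff among communication rate, key rate, and payoff.

If the past is visible to an adversary, it may well be visible to the receiver. Without an adversary this changes nothing, since past samples of a memoryless source do not lower its rate-distortion function [4]. Cuff [5] showed that it also changes nothing when the adversary sees the past perfectly. The fourth remark after Definition 2 of [1] asserts the same for arbitrary disclosure channels. That assertion is false, although the main theorem of [1], whose decoders use only the message and the key, is unaffected. This paper determines exactly when the assertion holds, and how much can be gained when it fails.

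Some of the gain comes from turning past observations into key, and here we build on known methods. Chia and El Gamal [6] pass key from block to block in a wiretap channel with causal state information. Csiszár and Narayan [7] found the tradeoff between public communication and generated key. Gossner and Tomala [8] track the entropy that a team hides from an opponent in a repeated game; see also [9]. We combine these ideas with the code of [1] and prove matching converses.

Key generation does not explain all of the gain. The closest precedent for our criterion is due to Gossner and Hörner [10], who characterized the repeated games in which past signals never help a team against an opponent. Their condition asks for conditional independence given *some* garbling of the opponent's signal. In our setting the adversary also uses his signal to wear down a key, and only garblings that lose no information about the source qualify. As a result, the receiver can profit from a signal that is independent of everything the transmitter knows.

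### A. A pad made from the source

Let $X_i=(X_i',X_i'')$ consist of two independent fair bits, and suppose that the past of $X'$ is disclosed to the adversary. The receiver outputs a bit $Y_i$, the adversary outputs a bit $Z_i$, and the payoff is $\mathbf 1\{X_i'=Y_i\neq Z_i\}$.

In the region of [1], restated in (2) below, the key rate is at least $I(X';Y|U)$, where $U$ represents the adversary's knowledge. At zero key rate, $X'$ and $Y$ are independent given $U$. The conditional payoff then has the form $\min\{pq,(1-p)(1-q)\}$, which is at most $1/4$. Payoff $1/2$ requires $X'=Y$ to be uniform given $U$, and so costs one bit of key per symbol.

Now let the receiver see $X^{i-1}$ before he acts. The transmitter sends $X_i'\oplus X''_{i-1}$ for $i=2,\dots,n$. The message is independent of the whole sequence $X'$, yet the receiver recovers each $X_i'$, $i\ge2$, in time. The payoff tends to $1/2$ with no key at all.

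The step of [1, Sec. VII] that fails for such a decoder is the Markov chain $X_j-(M,K,W^{j-1})-Y_j$. Given the message $M$, the key $K$, and the disclosure $W^{j-1}$, the past of the source may still be informative about its present.

### B. Organization

Section II gives the model. Section III states the criterion, the two single-letter regions, and the solution of a binary example from [1]. Sections IV and V prove achievability and the converses for the two regions. Section VI proves the criterion.

## II. Preliminaries

All alphabets are finite, logarithms are binary, $[a]_+=\max\{a,0\}$, and $\|\cdot\|$ denotes total variation distance.

Node A, the transmitter, observes $X^n$, which is i.i.d. according to a distribution $P_X$ of full support. He shares with Node B, the receiver, a uniform key $K\in[2^{nR_0}]$ that is independent of $X^n$. He sends a message $M\in[2^{nR}]$, which Node C, the adversary, also receives. At each step $i$, Nodes B and C then simultaneously choose $Y_i$ and $Z_i$, and the payoff is $\pi(X_i,Y_i,Z_i)\in\mathbb R$.

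After step $i$, a memoryless channel $P_{SW_x|X}$ produces $(S_i,W_{x,i})$ from $X_i$, and a memoryless channel $P_{W_y|Y}$ produces $W_{y,i}$ from $Y_i$. Node B observes $S_i$, and Node C observes $W_i=(W_{x,i},W_{y,i})$. In Theorem 2 and Proposition 1 only, we allow the more general channel $P_{W_y|YS}$.

**Definition 1.** An $(n,R,R_0)$ code with causal access is an encoder $P_{M|X^nK}$ together with a decoder $\{P_{Y_i|M,K,S^{i-1},Y^{i-1},Z^{i-1}}\}_{i=1}^n$.

**Definition 2.** A triple $(R,R_0,\Pi)$ with $R,R_0\ge0$ is achievable if some sequence of such codes satisfies
$$\liminf_{n\to\infty}\ \min_{\{P_{Z_i|M,W^{i-1}}\}}\mathbb E\,\frac1n\sum_{i=1}^n\pi(X_i,Y_i,Z_i)\ge\Pi. \tag{1}$$
The region $\mathcal R$ is the closure of the set of achievable triples.

The decoders we construct never use $Z^{i-1}$. In every single-letter expression, $X\sim P_X$ and $(S,W)$ is produced from $(X,Y)$ by the given channels, independently of the auxiliary variables. We abbreviate
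$$\pi^*(U)=\min_{z(u)}\mathbb E\,\pi(X,Y,z(U)).$$

The benchmark is [1, Theorem 1]. For decoders of the form $P_{Y^n|MK}$, the closure of the set of achievable triples is
$$\mathcal R_{\rm SC}=\bigcup_{X-(U,V)-Y}\left\{(R,R_0,\Pi):\ \begin{aligned}R&\ge I(X;U,V)\\ R_0&\ge I(W;V|U)\\ \Pi&\le\pi^*(U)\end{aligned}\right\}. \tag{2}$$
Clearly $\mathcal R_{\rm SC}\subseteq\mathcal R$.

Finally, let
$$\Theta=P_{X|W_x}(\,\cdot\,|W_x)$$
be the posterior on a source symbol given its disclosure. It is a function of $W_x$, and $P_{X|\Theta}=\Theta$, so $X-\Theta-W_x$. Hence every distribution in (2) satisfies
$$I(W_x,W_y;V|U)=I(\Theta,W_y;V|U). \tag{3}$$

## III. Main Results

### A. When causal access helps

**Theorem 1.** *Fix $P_X$ and $P_{SW_x|X}$. Then $\mathcal R=\mathcal R_{\rm SC}$ for all finite action alphabets, all payoff functions, and all channels $P_{W_y|Y}$ if and only if*
$$X-\Theta-S. \tag{4}$$
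*If (4) fails and $I(X;W_x)>0$, then some payoff function gives $\mathcal R\ne\mathcal R_{\rm SC}$ already with $W_y=\emptyset$.*

Condition (4) holds whenever $X-W_x-S$. This includes the case $W_x=X$ of [5].

For two cases in which it fails, let $X$ be a fair bit and let $W_x=X\oplus N$, where $N\sim\mathrm{Bern}(p)$ is independent of $X$ and $0<p<1/2$. Here $\Theta$ determines $W_x$.

1. Let $S$ be the output of an independent binary symmetric channel with crossover probability in $(p,1/2)$. Node B can gain even though his view of the past is noisier than the adversary's.
2. Let $S=N$. Node B can gain even though $S^n$ is independent of $(X^n,M,K)$.

### B. Noiseless access

**Theorem 2.** *Suppose that $S$ is a function of $X$. Fix $P_X$, $\pi$, $P_{W_x|X}$, and $P_{W_y|YS}$. Then*
$$\mathcal R=\bigcup_{X-(U,V)-Y}\left\{(R,R_0,\Pi):\ \begin{aligned}R&\ge I(X;U,V)\\ R_0&\ge\big[I(W;V|U)-H(S|U,V,W)\big]_+\\ \Pi&\le\pi^*(U)\end{aligned}\right\}, \tag{5}$$
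*where $|\mathcal U|\le|\mathcal X|+2$ and $|\mathcal V|\le|\mathcal X||\mathcal Y|+1$.*

A constant $S$ recovers (2). The choice $S=X$ gives the correct region for the decoders in the remark of [1]. Taking $S=X$ and $W_x=\emptyset$ covers an arbitrary joint disclosure channel $P_{W|XY}$.

The new term in (5) is the part of $S$ that is neither described to Node B nor disclosed to Node C. It vanishes when $Y=X$.

### C. Noisy access

When $S$ is noisy, Node A does not know what Node B has seen, and agreeing on new key costs communication.

**Theorem 3.** *Suppose that $W_y=\emptyset$ and $X-S-W$. Then, for every $P_X$ and $\pi$,*
$$\mathcal R=\bigcup_{P_{UYT|X}}\left\{(R,R_0,\Pi):\ \begin{aligned}R&\ge I(X;U,Y)+I(X;T|U,Y,S)\\ R_0&\ge\big[I(W;Y|U)-I(S;T|U,Y,W)\big]_+\\ \Pi&\le\pi^*(U)\end{aligned}\right\}, \tag{6}$$
*where $|\mathcal U|\le|\mathcal X|+2$ and $|\mathcal T|\le|\mathcal X|+1$.*

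The two converses also limit the gain from an arbitrary signal.

**Corollary 1.** *Fix any $P_{SW_x|X}$ and $P_{W_y|Y}$, and let $(R,R_0,\Pi)\in\mathcal R$. Then*
$$(R,\ R_0+H(X|W_x),\ \Pi)\in\mathcal R_{\rm SC}.$$
*If $W_y=\emptyset$, then $H(X|W_x)$ can be replaced by $I(X;S|\Theta)$.*

In the example of Section I-A, both quantities equal one bit, and one bit of key is saved.

### D. Binary example

Let $X\sim\mathrm{Bern}(1/2)$, let the actions be binary, and let $\pi(x,y,z)=\mathbf 1\{x=y\ne z\}$. Suppose that only Node B's actions are disclosed, so that $W=Y$. Schieler and Cuff gave an inner bound for this example and reported numerical evidence that it is tight [1, Sec. IV-D]. We confirm this and find the region with causal access. Write $h$ for binary entropy and $\alpha\star\beta=\alpha(1-\beta)+\beta(1-\alpha)$.

**Theorem 4.** *In this example, $\mathcal R_{\rm SC}$ consists of the triples that satisfy, for some $\alpha,\beta\in[0,\frac12]$,*
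$$R\ge1-h(\alpha),\qquad R_0\ge1-h(\beta),\qquad \Pi\le\tfrac12(1-\alpha\star\beta).$$
*If $S=X$, then $\mathcal R$ is obtained by replacing the second constraint with*
$$R_0\ge[1-h(\alpha)-h(\beta)]_+.$$

The proof is in Appendix A. At zero key rate, the best payoff without causal access is $1/4$, whatever the communication rate. With causal access and $R\ge1/2$, it is about $0.402$, attained at $h(\alpha)=h(\beta)=1/2$. Additional communication does not help, because a finer description of the source leaves less of it to be used as key.

## IV. Achievability Proof

Both regions follow from one inner bound.

**Proposition 1.** *Fix $P_{SW_x|X}$ and $P_{W_y|YS}$. For every distribution $P_XP_{UVT|X}P_{Y|UV}$, the region $\mathcal R$ contains all triples with $\Pi\le\pi^*(U)$ and*
$$\begin{aligned}R&\ge I(X;U,V,T)-I(S;T|U,V),\\ R_0&\ge\big[I(W;V,T|U)-I(S;T|U,V)\big]_+.\end{aligned}\tag{7}$$

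Since $(U,V,T)-X-S$, the first bound equals $I(X;U,V)+I(X;T|U,V,S)$. If $S$ is a function of $X$, setting $T=S$ gives (5). Under the hypotheses of Theorem 3, setting $V=Y$ gives (6), because
$$I(S;T|U,Y)-I(W;T|U,Y)=I(S;T|U,Y,W).$$

### A. Soft covering

We use the conditional form of the soft covering lemma.

**Lemma 1** ([11, Sec. VII]). *Fix $P_{\tilde U\tilde VC}$. Let $\tilde U^n$ be i.i.d. according to $P_{\tilde U}$. Given $\tilde U^n$, draw $2^{n\rho}$ codewords $\tilde V^n(l)$ independently from $P^n_{\tilde V|\tilde U}$. If $\rho>I(C;\tilde V|\tilde U)$, then*
$$\mathbb E\,\Big\|2^{-n\rho}\sum_lP^n_{C|\tilde U\tilde V}\big(\cdot\,|\tilde U^n,\tilde V^n(l)\big)-P^n_{C|\tilde U}(\cdot\,|\tilde U^n)\Big\|\to0.$$

### B. A block code that returns key

Choose nonnegative rates with
$$\begin{aligned}\rho_1&>I(X;U,V),&\qquad \rho_2+\kappa'&>I(X;T|U,V),\\ \kappa&>I(W;V,T|U),&\qquad \kappa'&<I(S;T|U,V).\end{aligned}$$
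If $I(S;T|U,V)=0$, take $\kappa'=0$ instead. We can make $\rho_1+\rho_2$ and $[\kappa-\kappa']_+$ arbitrarily close to the bounds in (7). We ignore the rounding of bit lengths.

**Lemma 2.** *For every $\eta>0$ and all large $n$, there is a block code of the following form. From $X^n$ and a uniform key $K$ of $n\kappa$ bits, the encoder produces a message $M$ of $n(\rho_1+\rho_2)$ bits and a string $K'$ of $n\kappa'$ bits. The decoder produces $Y^n$ from $(M,K)$. Moreover:*

*(a) $K'$ can be recovered from $(M,K,S^n)$ with error probability at most $\eta$.*

*(b) The distribution of $(K',M,W^n)$ is within $\eta$ of one under which $K'$ is uniform and independent of $(M,W^n)$.*

*(c) The expected average payoff is at least $\pi^*(U)-\eta$, even if Node C sees $(M,K',W^{i-1})$ at step $i$.*

*Proof.* We add one layer to the superposition code of [1]. Let the indices $m_1,m_2,k,k'$ have rates $\rho_1,\rho_2,\kappa,\kappa'$, and put $m=(m_1,m_2)$. Draw codewords $U^n(m_1)$ from $P_U^n$. On each of them superpose codewords $V^n(m_1,k)$ drawn from $P^n_{V|U}$. On each resulting pair superpose codewords $T^n(m_1,k,m_2,k')$ drawn from $P^n_{T|UV}$.

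Let $Q$ be the distribution under which the four indices are independent and uniform, and $(X^n,Y^n,S^n,W^n)$ is the output of the memoryless channel $P_{XYSW|UVT}$ applied to the selected codewords. The encoder is the likelihood encoder $Q_{MK'|X^nK}$. The decoder passes $(U^n(M_1),V^n(M_1,K))$ through $P_{Y|UV}$. Let $P$ be the distribution that this code induces. We establish four limits, with expectations taken over the codebook.

First, $P$ and $Q$ differ only in the marginal of $(X^n,K)$. For fixed $(m_1,k)$, Lemma 1 shows that averaging over $(m_2,k')$ approximates the output of $P^n_{X|UV}$. For fixed $k$, a second application shows that averaging these outputs over $m_1$ approximates $P_X^n$. Thus $\mathbb E\|P-Q\|\to0$.

Second, under $Q$ and given $(M,K)$, the string $K'$ is a uniform message sent over the channel $P_{S|UVT}$ to a decoder who knows the $U$ and $V$ codewords. By the choice of $\kappa'$, joint typicality decoding has vanishing expected error probability.

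Third, let $\widehat Q$ be the distribution under which $(M,K')$ is uniform and $(X^n,Y^n,W^n)$ is the output of $P^n_{XYW|U}$ applied to $U^n(M_1)$. Define an auxiliary output $C$ by tossing an independent coin: $C=(W,X,Y)$ with probability $\delta$, and $C=(W,*,*)$ otherwise. For small $\delta>0$,
$$I(C;V,T|U)\le I(W;V,T|U)+\delta\log(|\mathcal X||\mathcal Y|)<\kappa.$$
For fixed $(m,k')$, the $(V,T)$ codeword pairs indexed by $k$ are conditionally i.i.d. given $U^n(m_1)$. Lemma 1 therefore gives $\mathbb E\|Q_{MK'C^n}-\widehat Q_{MK'C^n}\|\to0$. Under both distributions, the $i$th coin reveals $(X_i,Y_i)$ with probability $\delta$. Conditioning on this event yields
$$\mathbb E\max_i\big\|Q_{MK'W^nX_iY_i}-\widehat Q_{MK'W^nX_iY_i}\big\|\le\frac1\delta\,\mathbb E\big\|Q_{MK'C^n}-\widehat Q_{MK'C^n}\big\|\to0.$$

Fourth, put $\phi(u)=\min_z\mathbb E[\pi(X,Y,z)|U=u]$. Under $\widehat Q$ we have the chain $(X_i,Y_i)-U_i(M_1)-(M,K',W^{i-1})$. The payoff under $\widehat Q$ against the best adversary in (c) is thus
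$$2^{-n\rho_1}\sum_{m_1}\frac1n\sum_{i=1}^n\phi(U_i(m_1)).$$
By the law of large numbers, this converges in mean to $\pi^*(U)$.

Choose a sequence of codebooks for which all four errors vanish. The first two limits give (a). The first and third give (b), since $K'$ is independent of $(M,W^n)$ under $\widehat Q$. The first, third, and fourth give (c), since $\pi$ is bounded. ∎

### C. Chaining the blocks

*Proof of Proposition 1.* Use the code of Lemma 2 on $b$ consecutive blocks. The first key $K_1$ consists of fresh shared bits. The key $K_{t+1}$ is $K_t'$, truncated or padded with fresh shared bits to length $n\kappa$. The resulting key rate is at most $\kappa/b+[\kappa-\kappa']_+$.

Node A knows the entire source, so he can compute and send all $b$ messages in advance. Node B recovers $K'_t$ at the end of block $t$, once he has seen the signals $S$ of that block.

Consider first an ideal system in which Node B always uses the correct key. Let $H_t$ collect the messages and disclosures of the blocks before $t$. By (b) and induction, $(K_t,H_t)$ is within $(t-1)\eta$ of a distribution under which $K_t$ is uniform and independent of $H_t$. Up to this error, block $t$ is independent of $H_t$ and is distributed as in Lemma 2.

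At step $i$ of block $t$, Node C knows $H_t$, the message $M_t$, the first $i-1$ disclosures of the block, and all later messages. The later messages are generated from $K_t'$ and from variables independent of the first $t$ blocks. Giving him $K_t'$ in their place can only help him. By (c), the payoff of block $t$ is at least $\pi^*(U)-O(b\eta)$.

By (a), the probability that any key is decoded incorrectly is at most $b^2\eta$. Outside this event, the real and ideal systems agree. Let $n\to\infty$ and $\eta\to0$, and then let $b\to\infty$. For a blocklength not divisible by $b$, the fewer than $b$ leftover symbols do not affect the limit. ∎

## V. Converse Proofs

Fix a code. Let Node C play greedily: once the functions $z_1,\dots,z_{j-1}$ are fixed, he chooses $z_j(m,w^{j-1})$ to minimize the conditional expected payoff at step $j$. This is well defined because $Y_j$ does not depend on $Z_j$. With
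$$U_j=(M,W^{j-1}),$$
the payoff guaranteed by the code is at most
$$\frac1n\sum_{j=1}^n\min_{z(\cdot)}\mathbb E\,\pi(X_j,Y_j,z(U_j)). \tag{8}$$

Now $Z^{j-1}$ is a function of $U_j$. It therefore suffices to treat decoders of the stronger form
$$\{P_{Y_j|M,K,S^{j-1},Y^{j-1},W^{j-1}}\}_{j=1}^n, \tag{9}$$
and we prove both converses for these. Let $J$ be uniform on $[n]$ and independent of everything else. Set $U=(U_J,J)$ and $(X,Y,S,W)=(X_J,Y_J,S_J,W_J)$. Then (8) equals $\pi^*(U)$.

### A. Converse for Theorem 2

Let $V_j=(K,S^{j-1})$ and $V=V_J$. For fixed $(m,k,s^{j-1},w^{j-1})$, the joint probability of $(x^n,y^j)$ is the product of
$$P(x^n,m,k)\prod_{i<j}P(s_i,w_{x,i}|x_i)$$
and
$$\prod_{i\le j}P(y_i|m,k,s^{i-1},y^{i-1},w^{i-1})\prod_{i<j}P(w_{y,i}|y_i,s_i).$$
The first factor does not involve $y^j$, and the second does not involve $x^n$. Hence $X-(U,V)-Y$. By memorylessness, $(S,W)$ has the prescribed conditional distribution given $(X,Y,U,V)$.

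The source is i.i.d. and independent of $K$, and $X_j-(M,K,X^{j-1})-(U_j,V_j)$. Therefore
$$nR\ge I(X^n;M,K)=\sum_jI(X_j;M,K,X^{j-1})\ge\sum_jI(X_j;U_j,V_j)=nI(X;U,V).$$

To bound the key rate, let $\Phi_j=H(V_j|U_j)$. The chain rule gives
$$\Phi_{j+1}=H(V_j,S_j|U_j,W_j)=\Phi_j-I(W_j;V_j|U_j)+H(S_j|U_j,V_j,W_j).$$
Summing over $j$,
$$n\big[I(W;V|U)-H(S|U,V,W)\big]=\Phi_1-\Phi_{n+1}\le H(K|M)\le nR_0.$$

The expression in brackets equals $H(W|U)-H(S,W|U,V)$. For each $u$, apply the support lemma [12] to the product distributions on $\mathcal X\times\mathcal Y$. Preserving $P_{XY|U=u}$, $H(X|V,U=u)$, and $H(S,W|V,U=u)$ takes $|\mathcal X||\mathcal Y|+1$ values of $V$. Preserving $P_X$ and the three bounds then takes $|\mathcal X|+2$ values of $U$. The union in (5) is thus closed, which completes the proof. ∎

### B. Converse for Theorem 3

Represent Node B's private randomness by a variable $L$ that is independent of $(X^n,M,K,S^n,W^n)$. This is possible because his actions are not disclosed. Define
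$$\Omega=(M,K,L),\qquad V_j=(\Omega,S^{j-1},W^{j-1}),\qquad T_j=(V_j,W_{j+1}^n),$$
and let $T=T_J$. The pair $(U_j,Y_j)$ is a function of $V_j$. We also have the chains $\Omega-X^n-S^n-W^n$ and $T_j-X_j-S_j-W_j$.

For the communication rate,
$$\begin{aligned}nR&\ge I(X^n;\Omega)=I(S^n;\Omega)+I(X^n;\Omega|S^n)\\
&\ge\sum_j\big[I(S_j;\Omega,S^{j-1})+H(X_j|S_j)-H(X_j|\Omega,S^n)\big]\\
&\overset{(a)}\ge\sum_j\big[I(S_j;V_j)+I(X_j;T_j|S_j)\big]\\
&\ge\sum_j\big[I(S_j;U_j,Y_j)+I(X_j;U_j,Y_j|S_j)+I(X_j;T_j|U_j,Y_j,S_j)\big]\\
&=n\big[I(X;U,Y)+I(X;T|U,Y,S)\big].\end{aligned}$$
Step (a) holds because each $W_i$ is produced from $S_i$ by independent noise.

For the key rate, let $\Psi_j=I(V_j;W_j^n|U_j)$, with $\Psi_{n+1}=0$. The chain rule gives
$$\begin{aligned}\Psi_j&=I(V_j;W_{j+1}^n|U_{j+1})+I(W_j;V_j|U_j),\\
\Psi_{j+1}&=I(V_j;W_{j+1}^n|U_{j+1})+I(S_j;T_j|V_j,W_j).\end{aligned}$$
Since $(U_j,Y_j)$ is a function of $V_j$, and $V_j$ is a function of $T_j$,
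$$\Psi_j-\Psi_{j+1}\ge I(W_j;Y_j|U_j)-I(S_j;T_j|U_j,Y_j,W_j).$$
Summing over $j$,
$$n\big[I(W;Y|U)-I(S;T|U,Y,W)\big]\le\Psi_1=I(K;W^n|M,L)\le nR_0.$$

For each $(u,y)$, the support lemma preserves the conditional distribution of $X$ and the conditional values of $H(X|S,T)$ and $H(S|W,T)$ with $|\mathcal X|+1$ values of $T$. The bound on $|\mathcal U|$ and closedness follow as before. ∎

### C. Proof of Corollary 1

A decoder who sees $(X^{j-1},W^{j-1})$ can simulate $S^{j-1}$ through $P_{S|XW_x}$. Section V-A covers the decoders (9), so it applies with $X$ in place of $S$. The first claim follows from $H(X|U,V,W)\le H(X|W_x)$.

For the second claim, replace $W_x$ by $\Theta$ and $S$ by $(S,\Theta)$. This can only enlarge $\mathcal R$, and Theorem 3 applies to the new system. It gives $R\ge I(X;U,Y)$, $\Pi\le\pi^*(U)$, and
$$I(\Theta;Y|U)\le R_0+I(S;T|U,Y,\Theta)\le R_0+I(X;S|\Theta),$$
where the last step uses $(U,Y,T)-X-(S,\Theta)$. Take $V=Y$ in (2) and apply (3). ∎

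## VI. Proof of Theorem 1

### A. Sufficiency

Assume (4), and restrict Node C to the disclosure $(\Theta,W_y)$. A decoder who sees the past of this disclosure can generate each $S_i$ from $\Theta_i$ with private randomness. By (4), the joint distribution of $(X^n,\Theta^n,S^n,M,K)$ is unchanged.

We obtain a decoder of the form (9) for a system with constant $S$ and disclosure $(\Theta,W_y)$. Section V-A places its performance in the region (2) for that disclosure. By (3), this region is $\mathcal R_{\rm SC}$.

### B. Necessity when $I(X;W_x)=0$

Here $\Theta$ is constant, so the failure of (4) means that $I(X;S)>0$. Take $\mathcal Y=\mathcal X\cup\{*\}$, $\mathcal Z=\mathcal X$, $W_y=Y$, and
$$\pi(x,y,z)=\mathbf 1\{x=y\ne z\}-\mathbf 1\{y\notin\{x,*\}\}.$$

In (2), $R_0=0$ forces $X-U-Y$. Let $z(u)$ be a most likely value of $X$ given $U=u$. The actions $*$ and $z(u)$ earn at most zero. Any other action $y$ earns $2P_{X|U}(y|u)-1\le0$. Thus $\Pi\le0$.

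In Proposition 1, let $U\sim\mathrm{Bern}(\varepsilon)$ be independent of $X$, and let $T=X$. Put $V=Y=X$ when $U=1$, and $V=Y=*$ when $U=0$. The required key rate is $[\varepsilon H(X)-(1-\varepsilon)I(X;S)]_+$, which is zero for small $\varepsilon$. The payoff is $\varepsilon(1-\max_xP_X(x))>0$.

### C. Necessity when $I(X;W_x)>0$

Take $W_y=\emptyset$ and write $W=W_x$. Proposition 1 is no longer enough: if $S$ is independent of $X$, then $I(S;T|U,V)=0$ and (7) gives nothing beyond (2).

Instead, we construct a system whose behavior cannot be matched in (2) at the same key rate. The next lemma, proved in Appendix B, turns such a system into a payoff function. A *garbling* of $O$ is a finite-valued variable produced from $O$ by a channel, independently of everything else.

**Lemma 3.** *Let $(X,Y,O)$ be finite-valued with $X\sim P_X$, and let $W$ be produced from $X$ by $P_{W|X}$, so that $W-X-(Y,O)$. Let $r\ge0$, and suppose that $I(W;Y|U)>r$ for every garbling $U$ of $O$. Then there are a finite set $\mathcal Z$ and a payoff function $\pi$ such that $(R,r,\pi^*(O))\notin\mathcal R_{\rm SC}$ for every $R$.*

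*1) Construction.* Choose $a_0,a_1\in\mathcal X$ with $P_{W|X=a_0}\ne P_{W|X=a_1}$. Choose $\lambda\in(0,1)^{\mathcal X}$ so that $\ell(p)=\sum_x\lambda_xp(x)$ is injective on the finite set consisting of all values of $\Theta$ and of $P_{X|\Theta,S}$. This excludes only finitely many hyperplanes. Define a channel $\Gamma$ from $\mathcal X$ to $\mathcal X$ by
$$\Gamma(a_1|x)=\lambda_x,\qquad\Gamma(a_0|x)=1-\lambda_x.$$

Consider two consecutive source symbols $(X_1,X_2)$, and let $\gamma=\min_xP_X(x)$. Draw a bit $G$ with
$$\mathbb P[G=1|x_1,x_2]=\gamma\,\frac{\Gamma(x_2|x_1)}{P_X(x_2)}.$$
Then $\mathbb P[G=1]=\gamma$. Given $G=1$, the triple $(X_1,S_1,W_1)$ has its original distribution, $X_2$ is produced from $X_1$ by $\Gamma$, and
$$(S_1,W_1)-X_1-X_2-W_2. \tag{10}$$

Let $F$ be an independent fair bit. Put $D=X_2$ if $G=F=1$, and $D=*$ otherwise. Define Node B's two actions and Node C's two observations by
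$$\begin{aligned}Y_1&=(1,G,D),&\qquad O_1&=(1,G),\\ Y_2&=(2,G,D,S_1),&\qquad O_2&=(2,G,W_1).\end{aligned}$$
Let $J$ be uniform on $\{1,2\}$ and independent of the rest. Set $(X,Y,W,O)=(X_J,Y_J,W_J,O_J)$, so that $W-X-(Y,O)$. Finally, let
$$r=\tfrac12I(W_1,W_2;D|G).$$

*2) Key rate $r$ suffices with causal access.* We show that, for every $\pi$, we have $(R,r,\pi^*(O))\in\mathcal R$ when $R$ is large.

Apply (2) to an auxiliary system whose source symbols are the pairs $(X_1,X_2)$, with disclosure $(W_1,W_2)$. Node B's action is a pair $(g,d)$. Node C's action is a pair $(z,\zeta)$, where $z\in\mathcal Z$ and $\zeta:\mathcal W\to\mathcal Z$. The payoff is
$$\frac12\pi\big(x_1,(1,g,d),z\big)+\frac12\sum_{s,w}P_{SW|X}(s,w|x_1)\,\pi\big(x_2,(2,g,d,s),\zeta(w)\big). \tag{11}$$
Choosing $U=G$ and $V=D$ in (2) gives payoff $\pi^*(O)$ with $2r$ bits of key per pair.

In the original system, Node B runs the auxiliary decoder to obtain $(g_i,d_i)$ for the $i$th pair. He plays $(1,g_i,d_i)$ and then $(2,g_i,d_i,S_{2i-1})$.

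Every strategy of Node C defines a strategy in the auxiliary system, with $\zeta$ describing how $Z_{2i}$ depends on $W_{2i-1}$. Given $X_{2i-1}$, the pair $(S_{2i-1},W_{2i-1})$ is independent of $(X_{2i},g_i,d_i,M,W^{2i-2})$. By (11), the two systems therefore have the same expected payoff.

*3) Every garbling requires more than $r$.* Write $I'$ for mutual information conditioned on $G=1$. Given $G=1$, the variable $D$ determines $F$ and reveals $X_2$ with probability one half. Hence
$$r=\frac\gamma4\big[I'(W_1;X_2)+I'(W_2;X_2|W_1)\big].$$

Let $U$ be a garbling of $O$. Given $J=G=1$, it is independent of all the other variables. Given $J=2$ and $G=1$, it is a garbling of $W_1$, which we call $\bar U$. Since $(J,G)$ is a function of $Y$,
$$\begin{aligned}I(W;Y|U)&\ge I(W;Y|U,J,G)\\
&\ge\frac\gamma2\big[I'(W_1;D)+I'(W_2;D,S_1|\bar U)\big]\\
&\overset{(a)}=\frac\gamma4\big[I'(W_1;X_2)+I'(W_2;X_2|\bar U)+I'(W_2;S_1|\bar U)\big]\\
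&\overset{(b)}=r+\frac\gamma4\big[I'(W_2;W_1|\bar U)+I'(W_2;S_1|\bar U)\big].\end{aligned}\tag{12}$$
Step (a) conditions on $F$ and uses (10). Step (b) uses the chain $\bar U-W_1-X_2-W_2$.

Suppose that both terms in the last bracket vanish, and continue to condition on $G=1$. For any event $E$ of positive probability determined by $(\bar U,W_1,S_1)$,
$$P_{W_2|E}=\ell(P_{X_1|E})\,P_{W|X=a_1}+\big(1-\ell(P_{X_1|E})\big)P_{W|X=a_0}.$$
Thus $P_{W_2|E}$ determines $\ell(P_{X_1|E})$.

Let $\Theta_1$ be the posterior associated with $W_1$. The vanishing of the first term gives, almost surely,
$$\ell(P_{X_1|\bar U})=\ell(P_{X_1|\bar U,W_1})=\ell(\Theta_1).$$
By the choice of $\ell$, it follows that $\Theta_1$ is a function of $\bar U$. The vanishing of the second term gives
$$\ell(P_{X_1|\bar U,S_1})=\ell(P_{X_1|\bar U})=\ell(\Theta_1).$$
Take the conditional expectation given $(\Theta_1,S_1)$, which is a function of $(\bar U,S_1)$. Since $\ell$ is linear, $\ell(P_{X_1|\Theta_1,S_1})=\ell(\Theta_1)$. Injectivity now gives $P_{X_1|\Theta_1,S_1}=\Theta_1$, which is (4).

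So if (4) fails, then (12) exceeds $r$ for every garbling. Lemma 3 provides a payoff function for which the point achieved in step 2 lies outside $\mathcal R_{\rm SC}$. This completes the proof of Theorem 1. ∎

### D. Discussion: Knowing when the adversary is misled

The construction is easiest to interpret when $W=X\oplus S$ and $S$ is the channel noise. Once the message links $X_2$ to $X_1$, the disclosure $W_1$ gives Node C an opinion about $X_2$. From $S_1$, Node B knows whether that opinion rests on a corrupted observation. He knows this even when $F=0$ and he has not been told $X_2$.

A system without causal access has two ways to imitate this, and they correspond to the two terms in (12). It can withhold the adversary's opinion, and then it has more information to protect. Or it can release the opinion and make Node B's action reflect whether the opinion is wrong, which creates secret correlation with $X_2$. Each choice uses additional key.

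## VII. Conclusion

The region of Schieler and Cuff survives causal access at the receiver, for all payoff functions and all disclosures of his actions, exactly when $X-\Theta-S$. The key saved by such access is at most $H(X|W_x)$ bits per symbol, and there are systems that attain this bound.

Under the hypotheses of Theorems 2 and 3, it is optimal to convert past observations into key and spend that key in later blocks. Theorem 1 shows that the resulting inner bound (7) is not tight for general signals. The region for an arbitrary channel $P_{SW_x|X}$ remains open.

## Appendix A: Proof of Theorem 4

For achievability, take $U$ constant. Let $V$ be the output of a binary symmetric channel with input $X$ and crossover probability $\alpha$. Let $Y$ be the output of another, with input $V$ and crossover probability $\beta$. Substitute in (2) and (5).

For the converse, take any $X-(U,V)-Y$ and define $\alpha,\beta\in[0,\frac12]$ by
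$$I(X;U,V)=1-h(\alpha),\qquad I(Y;V|U)=1-h(\beta).$$
Then $H(X|U,V,Y)=H(X|U,V)=h(\alpha)$. Both claims follow once we show that
$$\pi^*(U)\le\tfrac14\big(1+(1-2\alpha)(1-2\beta)\big)=\tfrac12(1-\alpha\star\beta). \tag{13}$$

Write the binary symbols as $\pm1$. Put $f=\mathbb E[X|U,V]$, $g=\mathbb E[Y|U,V]$, $\bar f=\mathbb E[X|U]$, and $\bar g=\mathbb E[Y|U]$. The Markov chain gives
$$\mathbb P[X=Y=\pm1\,|\,U]=\tfrac14\big(1+\mathbb E[fg|U]\pm(\bar f+\bar g)\big).$$
The conditional payoff is the smaller of these two numbers. Using $\bar f\bar g\le|\bar f+\bar g|$ and then the Cauchy–Schwarz inequality,
$$4\pi^*(U)-1\le\mathbb E[f(g-\bar g)]\le\sqrt{\mathbb E f^2\cdot\mathbb E(g-\bar g)^2}. \tag{14}$$

On $[0,1]$, define
$$\psi(t)=1-h\Big(\frac{1-\sqrt t}2\Big)=\sum_{k\ge1}\frac{t^k}{2k(2k-1)\ln2}.$$
This function is strictly increasing and convex with $\psi(0)=0$, so it is superadditive. Jensen's inequality gives
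$$I(X;U,V)=\mathbb E\,\psi(f^2)\ge\psi(\mathbb Ef^2).$$
Together with superadditivity, it also gives
$$\begin{aligned}I(Y;V|U)&=\mathbb E\big[\psi(g^2)-\psi(\bar g^2)\big]\ge\mathbb E\big[\psi(\mathbb E[g^2|U])-\psi(\bar g^2)\big]\\&\ge\mathbb E\,\psi(\mathrm{Var}(g|U))\ge\psi\big(\mathbb E(g-\bar g)^2\big).\end{aligned}$$
Hence $\mathbb Ef^2\le(1-2\alpha)^2$ and $\mathbb E(g-\bar g)^2\le(1-2\beta)^2$. Substituting in (14) proves (13). ∎

## Appendix B: Proof of Lemma 3

The argument follows Blackwell's comparison of experiments [13]. Let $\Delta$ be the simplex of distributions on $\mathcal X\times\mathcal Y$. For $q\in\Delta$, let $c(q)$ be the value of $I(W;Y)$ under $qP_{W|X}$. This is a continuous function of $q$. Let $\mathcal M$ be the set of probability measures $\mu$ on $\Delta$ with $\int c\,d\mu\le r$. It is nonempty, convex, and weakly compact.

A payoff function with a finite alphabet $\mathcal Z$ defines a concave function
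$$g(q)=\min_z\sum_{x,y}q(x,y)\pi(x,y,z).$$
The set $\mathcal G$ of all such functions is convex, as one sees by taking products of alphabets. It is also uniformly dense in the continuous concave functions on $\Delta$. If $\nu$ denotes the distribution of the posterior $P_{XY|O}$, then $\pi^*(O)=\int g\,d\nu$.

Suppose that $(R,r,\Pi)\in\mathcal R_{\rm SC}$. The corresponding distribution in (2) satisfies $I(W;Y|U)\le I(W;V|U)\le r$. The distribution $\mu$ of its posterior $P_{XY|U}$ therefore lies in $\mathcal M$, and $\Pi\le\int g\,d\mu$. So it suffices to find $g\in\mathcal G$ with
$$\max_{\mu\in\mathcal M}\int g\,d\mu<\int g\,d\nu.$$

Assume that there is no such $g$. The function $(\mu,g)\mapsto\int g\,d\mu-\int g\,d\nu$ is continuous and affine in each argument, both domains are convex, and $\mathcal M$ is compact. By Sion's minimax theorem [14], the infimum over $g$ and the maximum over $\mu$ can be exchanged. A single $\mu\in\mathcal M$ thus satisfies $\int g\,d\mu\ge\int g\,d\nu$ for all $g\in\mathcal G$, and hence for all continuous concave $g$.

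By Strassen's theorem [15], this inequality implies that there are random vectors $q\sim\mu$ and $q'\sim\nu$ with $\mathbb E[q'|q]=q$. Identify $q'$ with $P_{XY|O}$, and generate $q$ from $q'$ independently of everything else. Then $P_{XY|q}=q$, so
$$I(W;Y|q)=\int c\,d\mu\le r.$$

Finally, $I(W;Y|q)$ is the mean of a continuous function of $P_{O|q}$. The support lemma replaces $q$ by a finite-valued garbling $U$ of $O$ with the same value. This contradicts the hypothesis. ∎
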